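\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Limit laws for the $k$NN procedure in semiparametric functional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares $k$NN estimator of the parameters of a partial-linear single-index model is studied, the functional direction being searched in a finite-dimensional space. Its rate and its limit law are obtained for every number of neighbours from $k=1$ to $k=n^{1-\eta}$. The behaviour changes at $n^{3/5}$, $n^{3/4}$ and $n^{6/7}$. In general the root-$n$ rate is reached only when $k$ is of order $n^{3/4}$. Cross-validation selects this order, but the limit there is neither normal nor efficient. A simple correction restores efficiency.
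\end{abstract}

\noindent\textit{Keywords:} Functional single-index; Partial linear; $k$NN regression; Non-standard asymptotics; Semiparametric efficiency.

\section{Introduction}
In Functional Data Analysis, nonparametric regression typically converges more slowly than any power of the sample size (see eg \citealt{mas}). This has motivated models with a partial-linear component \citep{av06} or a single-index one \citep{ait}. Much of the appeal of these models lies in their parameters, which can be interpreted, so one needs to know how accurately the parameters are estimated.

\citet{nav21} combine both components and smooth by $k$-Nearest-Neighbours ($k$NN). They propose to estimate the linear coefficients and the direction by least squares, and to choose $k$ by cross-validation. Their asymptotics, like those of \citet{nav19}, concern the link function and assume that the eligible parameters are already close to the true ones. The behaviour of the parameter estimates is left open. Other works using neighbours along an index also take the index from a separate estimator (see eg \citealt{song}, \citealt{klock}).

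Classical results suggest an answer. With smooth kernel weights, semiparametric least squares is root-$n$ consistent and asymptotically normal \citep{ichi}, also when the bandwidth is cross-validated jointly with the index \citep{hhi}. The efficiency bound can be attained (\citealt{carroll}, \citealt{liang}; see \citealt{xu} for recent work on efficiency). Two facts call for caution, however. Quadratic terms matter when little smoothing is done \citep{ccj}, and step-function criteria can lead to non-standard limits \citep{kp}. The $k$NN score is a quadratic form in the errors and a step function of the direction. To our knowledge, no limit law is available for its minimizer.

This paper gives the limit law over the whole range of $k$, and shows that the classical answer is wrong for this procedure. As $k$ grows, the error is successively of order
\[
\{nk\log(n^3/k^5)\}^{-1/4},\qquad k^{-2/3},\qquad k^{2/3}/n,\qquad (k/n)^3,
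\]
with transitions at $k\asymp n^{3/5}$, $n^{3/4}$ and $n^{6/7}$. The rate $n^{-1/2}$ occurs only at the second transition, where the limit is not normal. Section \ref{meth} presents the model and the estimator. Section \ref{theory} contains the rates, the limit laws, the study of the automatic choice of $k$ and, as a by-product, an efficient version of the procedure. The proofs are in Appendix \ref{app}.

\section{The statistical methodology}\label{meth}
\subsection{The model}
We observe iid triples $(X_i,\mathcal X_i,Y_i)$, with $X_i\in\R^p$ and $\mathcal X_i$ in a separable Hilbert space $\mathcal H$, such that
\begin{equation}\label{model}
Y_i=X_i^\top\beta_0+m(\langle\theta_0,\mathcal X_i\rangle)+\eps_i\qquad(i=1,\dots,n).
\end{equation}
The vector $\beta_0$ is interior to a compact set $\mathcal B$. The unit vector $\theta_0$ belongs to a given subspace $\mathcal S\subset\mathcal H$ of fixed dimension $d+1\ge2$, such as the spline space in the simulations of \citet{nav21}.

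Let $\theta_0,e_1,\dots,e_d$ be an orthonormal basis of $\mathcal S$, and put $U=\langle\theta_0,\mathcal X\rangle$ and $V=(\langle e_l,\mathcal X\rangle)_{l\le d}$. A direction proportional to $\theta_0+\sum_lt_le_l$ is said to have coordinate $t\in\R^d$. We write $\gamma=(b,t)$ with $b=\beta-\beta_0$, so that the true parameter is $\gamma=0$.

\subsection{The $k$NN statistics}
We only use directions $\theta$ without ties: the projections $\langle\theta,\mathcal X_i\rangle$ are distinct, and none is the midpoint of two others. Let $W_{k,\theta}$ be the $n\times n$ matrix whose entry $(i,j)$ is $1/k$ if $j\ne i$ and the $j$th projection is among the $k$ nearest to the $i$th, and is $0$ otherwise. Stacking the observations in $Y$ and $X$, define the leave-one-out score
\begin{equation}\label{score}
Q_k(\beta,\theta)=\big|(I-W_{k,\theta})(Y-X\beta)\big|^2 .
\end{equation}
This is the score of \citet{nav21}, written with the ordinary $k$NN weights. (Their kernels also vanish at the origin and jump at the end of their support, which is $(0,1/2)$ rather than $(0,1]$.)

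Let $(\hat\beta_k,\hat\theta_k)$ be any measurable minimizer of $Q_k$ over $\mathcal B$ and all such unit vectors of $\mathcal S$. No preliminary localization is used. We denote its coordinates by $\hat\gamma_k=(\hat\beta_k-\beta_0,\hat t_k)$.

\section{Some asymptotics}\label{theory}
\subsection{Technical assumptions}
Put $\bar x(u)=\E(X|U=u)$, $\bar v(u)=\E(V|U=u)$, $\tilde X=X-\bar x(U)$, $\tilde V=V-\bar v(U)$, and
\[
S=\begin{pmatrix}\tilde X\\ m'(U)\tilde V\end{pmatrix},\qquad
\Sigma=\E(SS^\top)=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix}.
\]

\noindent-- (H1) The errors are independent of the covariates, centred and sub-Gaussian, with variance $\sigma^2>0$.

\noindent-- (H2) $U$ takes values in $\mathcal I=[a_0,a_1]$ and $(V,X)$ is bounded. The law of $(U,V,X)$ is $\varphi(u,v,x)\,du\,dv\,\varpi(dx)$, where $\varpi$ is a finite measure, and $\varphi$, $\partial_u\varphi$, $\partial_u^2\varphi$ are bounded for $u\in\mathcal I$. The density $f$ of $U$ is positive on $\mathcal I$.

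\noindent-- (H3) $m\in C^2(\mathcal I)$, and $m'(a_0)$, $m'(a_1)$ are not both zero.

\noindent-- (H4) $\Sigma$ is positive definite, and $\mathcal D(\beta,\theta)=\E\Var\{m(U)-X^\top(\beta-\beta_0)\,|\,\langle\theta,\mathcal X\rangle\}$ is bounded away from zero outside each neighbourhood of $\{(\beta_0,\pm\theta_0)\}$.

\medskip
Assumption (H4) is local and global identifiability. Assumption (H2) allows discrete scalar covariates, and makes the small ball probabilities of the index proportional to the radius throughout its support. The model is thus a regular one. For Gaussian errors its efficiency bound is $\sigma^2\Sigma^{-1}$ (see \citealt{carroll}, \citealt{liang}). From now on (H1)--(H4) are in force and $\eta\in(0,1/7)$ is fixed.

\subsection{Uniform rates and limit laws of $k$NN estimates}
The first result is uniform in $k$, and therefore covers any data-driven choice. Let
\[
r_k=\min\{(nk)^{-1/4},\,k^{-2/3}\}+k^{2/3}/n+(k/n)^3 .
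\]

\begin{theorem}\label{rate}
For some constant $C$, one has $\max_{k\le n^{1-\eta}}|\hat\gamma_k|/r_k=O(\log^Cn)$ almost completely.
\end{theorem}

To describe the limits, put
\[
J=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12},\qquad
\Lambda=\begin{pmatrix}-\Sigma_{11}^{-1}\Sigma_{12}\\ I_d\end{pmatrix}.
\]
Let $Z_v$ be a centred continuous Gaussian field on $\R^d$ with $Z_v(0)=0$ and variogram $\Var\{Z_v(y)-Z_v(y')\}=v(y-y')$, and let
\[
T[v]=\arg\min_y\{y^\top Jy+Z_v(y)\}.
\]
When $d=1$ and $v(y)$ is proportional to $|y|$, this is a multiple of Chernoff's variable.

Let $D=V-V'$, where $V$ and $V'$ are iid given $U$. Put $\omega=|f'|/(4f^3)$, $K=1_{[-1/2,1/2]}$ and $K_1=K*K-2K$. With sums over the two ends $a\in\{a_0,a_1\}$, define
\begin{align*}
\rho(y)&=2\sigma^4\,\E\{(K_1*K_1)(f(U)y^\top D)\},\\
v_c(y)&=8\sigma^4\,\E\big[f(U)\{|y^\top D|+(|y^\top D|-c^2\omega(U))_+\}\big],\\
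w(y)&=\sigma^2\sum_a\frac{m'(a)^2}{16f(a)}\,\E\big(|y^\top\tilde V|\,\big|\,U=a\big),
\qquad
\mu=\sum_a\frac{m'(a)}{24f(a)^2}\begin{pmatrix}\bar x'(a)\\0\end{pmatrix}.
\end{align*}
Finally, let $\tau^2=\tau_{n,k}^2=(k/n)\Var\{|(I-W_{k,\theta_0})\eps|^2-(1+1/k)|\eps|^2\}$. This number stays bounded away from $0$ and $\infty$. The next theorem is the main result.

\begin{theorem}\label{main}
Let $k=k_n\le n^{1-\eta}$ be deterministic. The following convergences hold in distribution.
\begin{enumerate}
\item[(i)] If $k=o(n^{3/5})$, which includes fixed $k$, then
\[
\Big(\frac{1+1/k}{\tau}\Big)^{1/2}\{2d\,nk\log(n^3/k^5)\}^{1/4}\,\hat\gamma_k\to N(0,\Lambda J^{-1}\Lambda^\top).
\]
\item[(ii)] If $k/n^{3/5}\to c\in(0,\infty)$, then $(n/k)\hat\gamma_k\to\Lambda T[2c^{-5}\{\rho(0)-\rho\}]$.
\item[(iii)] If $n^{3/5}\ll k\ll n^{3/4}$, then $k^{2/3}\hat\gamma_k\to\Lambda T[v_0]$.
\item[(iv)] If $k/n^{3/4}\to c\in(0,\infty)$, then
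\[
\sqrt n\,\hat\gamma_k\to G+\Lambda T[c^{-2}v_c+c^2w],
\]
where $G\sim N(0,\sigma^2\Sigma^{-1})$ and the two terms are independent.
\item[(v)] If $k\gg n^{3/4}$ and $k/n^{6/7}\to c\in[0,\infty)$, then $nk^{-2/3}\hat\gamma_k\to\Lambda T[w]+c^{7/3}\Sigma^{-1}\mu$.
\item[(vi)] If $k\gg n^{6/7}$, then $(n/k)^3\hat\gamma_k\to\Sigma^{-1}\mu$.
\end{enumerate}
\end{theorem}

The mechanism is as follows. When $k$ is small, many plausible directions have almost unrelated sets of neighbours. The estimator picks the luckiest of them, and the normal law in (i) comes from extreme value theory.

When $k$ is larger, moving the direction by $t$ exchanges about $n|t|$ neighbours of each point. This adds to the score a Brownian noise of size $(n/k)|t|^{1/2}$, which decreases with $k$. On the other hand, the $k/2$ points nearest to an end of $\mathcal I$ share their neighbours and have biases of the same sign. They produce a second Brownian noise, of size $k(|t|/n)^{1/2}$, which increases with $k$. At $|t|=n^{-1/2}$ the product of the two sizes is $1$, whatever $k$. They can therefore never be negligible together.

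\begin{corollary}\label{never}
Let $k\le n^{6/7}$, or let $k\le n^{1-\eta}$ and $\mu\ne0$. Then $\sqrt n\,\hat\gamma_k$ is bounded in probability if and only if $k\asymp n^{3/4}$. Moreover, in case (iv) and for every $u$ with $\Lambda^\top u\ne0$, the limit of $\sqrt n\,u^\top\hat\gamma_k$ is not normal and its variance exceeds $\sigma^2u^\top\Sigma^{-1}u$.
\end{corollary}

Every coordinate of the direction is affected. So are the linear coefficients, unless $\Sigma_{12}=0$. That exception occurs when $X$ is independent of $\mathcal X$.

We turn to the fully automatic procedure. As in \citet{hhi}, let $\hat k$ minimize the leave-one-out score $Q_k(\hat\beta_k,\hat\theta_k)$. Put $\Upsilon=\sum_am'(a)^2/\{24f(a)^2\}$.

\begin{corollary}\label{cv}
(a) If $\hat k$ is searched among all $k\le n^{1-\eta}$, then $\hat k/n^{3/4}\to\{\sigma^2/(3\Upsilon)\}^{1/4}$ and $|\hat\gamma_{\hat k}|=O(n^{-1/2}\log^Cn)$, almost completely.

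(b) Let $q>1$, and let the search be restricted to the values $\lfloor q^jn^{3/4}\rfloor$, $j\in\mathbb Z$, in that range. If $x\mapsto\sigma^2/x+\Upsilon x^3$ has a unique minimizer $c$ among the $q^j$, then $\sqrt n\,\hat\gamma_{\hat k}$ has the limit of Theorem \ref{main}(iv).
\end{corollary}

The order $n^{3/4}$ in (a) comes from the familiar boundary bias of local averages \citep{gm}. It coincides with the order singled out by Corollary \ref{never}.

\subsection{A by-product: an efficient automatic procedure}
The two noises disappear if the score is read on a coarser scale. The idea is that of numerical differentiation with a large step (see eg \citealt{hmn}).

Start from the estimates $\hat k,\hat\beta,\hat\theta$ of Corollary \ref{cv}(a), and complete $\hat\theta$ into an orthonormal basis $\hat\theta,\hat e_1,\dots,\hat e_d$ of $\mathcal S$. To $z=(z',z'')\in\R^p\times\R^d$ associate the parameter $(\hat\beta+z',\hat\theta+\sum_lz''_l\hat e_l)$. Evaluate $Q_{\hat k}$ at the points $z\in\{-\delta_n,0,\delta_n\}^{p+d}$, where $\delta_n=n^{-9/20}$, breaking any ties by an arbitrarily small change of direction. Fit a quadratic polynomial to these values by least squares. Let $\tilde\gamma$ be the coordinates of the parameter that minimizes it (keep the initial estimate if it is not strictly convex).

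\begin{theorem}\label{eff}
One has $\sqrt n\,\tilde\gamma=n^{-1/2}\Sigma^{-1}\sum_iS_i\eps_i+o_P(1)\to N(0,\sigma^2\Sigma^{-1})$.
\end{theorem}

The results of this section are asymptotic. They concern uniform weights, an untrimmed score, an index density that is positive at the ends of its support, and a space $\mathcal S$ of fixed dimension. Other kernels and growing dimensions are not treated. For the uncorrected estimator of Corollary \ref{cv}(a) we obtain a rate but not a limit law.

\appendix
\section{Proofs}\label{app}
\subsection{Notation and preliminary facts}
Put $h=k/n$ and $\bar h=h\log^2n$. The positive constants $C$ (large) and $\kappa$ (small) may change from line to line, and $\Ot(x)$ means $O(x\log^Cn)$. Bounds $O$ and $\Ot$ on random quantities hold simultaneously for all values of the indices, outside an event of probability $O(n^{-10})$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and entrywise $\ell_1$ norms. A \emph{net} is a deterministic grid of mesh $n^{-4}$ with at most $n^C$ points. A \emph{$\zeta$-minimizer} of a function is a point where it is within $\zeta$ of its infimum. The functions $m,\bar x,\bar v$ are extended to $\R$ with bounded Lipschitz derivatives. In matrix formulas, $m$ and $S$ have rows $m(U_i)$ and $S_i^\top$.

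With $g=(I-W)(m-Xb)$, $A=(I-W)^\top(I-W)-(1+1/k)I$ and $N=\eps^\top A\eps$, the score is
\begin{equation}\label{dec}
Q=(1+1/k)|\eps|^2+|g|^2+2g^\top(I-W)\eps+N .
\end{equation}
In coordinates we write $Q(\gamma)$, $g(\gamma)$, $W_t$, $A_t$, $N(t)$, and we put $B=g(0)$. Let $U_i(t)=U_i+t^\top V_i$, and let $H_i(t)$ be the distance from $U_i(t)$ to its $k$th neighbour. The \emph{window} of row $i$ is the interval with centre $U_i(t)$ and radius $H_i(t)$. With $C_0=2\sup|V|$ one has $|H_i(t)-H_i(0)|\le C_0|t|$.

Two standard tools are used throughout. Let $P$ and $P_n$ be the true and empirical laws of $(U,V)$. The relative Vapnik--Chervonenkis inequalities (see eg \citealt{bbl}) give
\begin{equation}\label{vc}
|P_n(E)-P(E)|\le C\{\sqrt{P(E)\log n/n}+\log n/n\}
\end{equation}
for all Boolean combinations $E$ of a bounded number of half-spaces. In particular $H_i(0)\le\bar h$.

Next, $W_{k,\theta}$ is constant on the cells of an arrangement of $O(n^3)$ hyperplanes, so it takes at most $n^C$ values. Condition on the covariates. The sub-Gaussian and Hanson--Wright inequalities \citep{rv} and a union bound give
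\begin{equation}\label{hw}
l^\top\eps=\Ot(|l|),\qquad \eps^\top M\eps=\Ot(\|M\|_F),
\end{equation}
when $l$ ranges over $n^C$ subspaces of bounded dimension and $M$ over $n^C$ matrices of trace zero.

\begin{lemma}\label{struct}
(a) One has $\tr A=0$, $|A_{ij}|\le2/k$, $\|W\|+\|A\|\le C$ and $\sum_{i\ne j}A_{ij}^2\ge1/(2h)$. Each row of $A$ has at most $2k+1$ nonzero entries.

(b) Replacing one observation changes $W$ and $A$ by $O(1)$ in $\|\cdot\|_1$.

(c) So does replacing a direction by a point of a net at distance $O(n^{-4})$.
\end{lemma}

\begin{proof}
(a) A point and its neighbours occupy $k+1$ consecutive ranks. Hence each column of $W$ has at most $2k$ nonzero entries, and $A_{ij}=0$ when the ranks of $i$ and $j$ differ by more than $k$. This gives the upper bounds, and $\tr W^\top W=n/k$ gives the trace. The rows of $(I-W)^\top(I-W)$ sum to zero and its diagonal is at least $1$. The lower bound follows by Cauchy--Schwarz.

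(b) Deleting a point removes one row and changes one neighbour in at most $2k$ rows. So $W$ changes by at most $5$ in $\|\cdot\|_1$. Also $\|A-A'\|_1\le4\|W-W'\|_1$.

(c) Let $z_i$ be the projections on a point of the net. They have a bounded density. Call a pair critical if $|z_j-z_l|\le Cn^{-4}$, and a triple critical if $|2z_i-z_j-z_l|\le Cn^{-4}$. The probability that there are $s$ disjoint critical sets is at most $(C/n)^s$. Take $s$ to be a large constant and use a union bound over the net. Then all critical sets can be destroyed by deleting at most $3s$ points. On the remaining points the two directions give the same neighbours, and the deletion bound in (b) applies.
\end{proof}

Call \emph{stable} any statistic of the form
\[
n^{-1}R^\top(I-W)^\top(I-W)R',\qquad h\sum_{i\ne j}A_{ij}A'_{ij}\qquad\text{or}\qquad h\sum_iA_{ii}A'_{ii},
\]
where the directions are fixed and $R_i,R_i'$ are bounded functions of $(U_i,V_i,X_i)$. By Lemma \ref{struct}, replacing one observation changes such a statistic by $O(1/n)$. This has two consequences. First, by McDiarmid's inequality, it is within $\Ot(n^{-1/2})$ of its mean, uniformly over a net. Second, its mean changes by $O(|s|)$ when every $U_i$ is replaced by $U_i(s)$. Indeed, by (H2) the laws of $(U,V,X)$ and $(U+s^\top V,V,X)$ are at total variation distance $O(|s|)$, so the two samples can be coupled to differ in $O(n|s|)$ observations on average.

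\subsection{A first expansion}
\begin{lemma}\label{first}
There is $\delta_0>0$ such that, for $|\gamma|\le\delta_0$ and $k\le n^{1-\eta}$,
\begin{equation}\label{gnorm}
|g(\gamma)|=\{n(1+1/k)\gamma^\top\Sigma\gamma\}^{1/2}+O(\sqrt n|\gamma|^{3/2})+\Ot(1+\sqrt{nh^3}).
\end{equation}
Moreover $|\hat\gamma_k|=\Ot(h^{3/2}+(nk)^{-1/4})$.
\end{lemma}

\begin{proof}
At points of $\mathcal I$ at distance at least $C_0|t|$ from the ends, the density $f_t$ of $U(t)$ is Lipschitz and equals $f+O(|t|)$. Call a row \emph{inner} if its window consists of such points. For inner rows,
\begin{equation}\label{inner}
H_i(t)=\frac{h}{2f(U_i)}+\Ot(h^3+h|t|+\sqrt{h/n}),\qquad
(W_tU(t))_i-U_i(t)=\Ot(h^2+\sqrt{h/n}).
\end{equation}
The first bound holds because, by (\ref{vc}), the window has probability $h+\Ot(\sqrt{h/n})$. For the second, put $x=U_i(t)$ and $H=H_i(t)$. The left side equals
\[
h^{-1}\int_0^H\big[P_n\{x+s<U(t)\le x+H\}-P_n\{x-H\le U(t)<x-s\}\big]ds,
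\]
and the integrand is $\Ot(h^2+\sqrt{h/n})$. There are $O(n(|t|+\bar h))$ other rows, and their radii are $O(|t|+\bar h)$.

If $j$ is a neighbour of $i$, then $|U_i-U_j|\le C(|t|+\bar h)$, and Taylor's formula gives
\[
m(U_i)-m(U_j)-b^\top(X_i-X_j)=m'(U_i)\{U_i(t)-U_j(t)\}-\gamma^\top(S_i-S_j)+O((|\gamma|+\bar h)^2).
\]
Averaging over $j$ and summing the squares over $i$, we get
\[
|g(\gamma)+(I-W_t)S\gamma|^2\le Cn|\gamma|^3+\Ot(nh^3+h).
\]
The entries of $n^{-1}S^\top(I-W_t)^\top(I-W_t)S$ are stable. Given the $U_i$, the $S_i$ are independent and centred, with a covariance that is Lipschitz in $U_i$. So at $t=0$ this matrix has mean $(1+1/k)\Sigma+\Ot(1/n)$. Replacing $U_i$ by $U_i(t)$ turns $W_0$ into $W_t$ and changes $S_i$ by $O(|t|)$. The matrix therefore equals $(1+1/k)\Sigma+O(|t|)+\Ot(n^{-1/2})$, first on a net and then everywhere by Lemma \ref{struct}(c). This proves (\ref{gnorm}).

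By (\ref{dec}) and (\ref{hw}), for all parameters,
\begin{equation}\label{crude}
Q=(1+1/k)|\eps|^2+|g|^2+\Ot(|g|)+N,\qquad N=\Ot(h^{-1/2}).
\end{equation}
Comparison with the true parameter shows that $|g|^2=\Ot(nh^3+h^{-1/2})=o(n)$ at the minimizer. For a fixed direction, condition on the projections and use that the diagonal of $(I-W)^\top(I-W)$ is at least $1$. This gives $\E|g|^2\ge n\mathcal D(\beta,\theta)$. Stability, Lemma \ref{struct}(c) and (H4) then show that $\hat\gamma_k\to0$ uniformly in $k$. The last assertion now follows from (\ref{gnorm}).
\end{proof}

\subsection{The noise when $k$ is small}
Let $\Gamma(t,t')=h\Cov\{N(t),N(t')\}$. This is the mean of the corresponding covariance given the covariates, which is a sum of stable statistics:
\begin{equation}\label{condcov}
2\sigma^4h\sum_{i\ne j}A_{t,ij}A_{t',ij}+\Var(\eps_1^2)\,h\sum_iA_{t,ii}A_{t',ii}.
\end{equation}
By Lemma \ref{struct}(a), $\Gamma(0,0)=\tau^2\asymp1$.

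\begin{lemma}\label{cov}
Let $k\le n^{5/8}$ and $|t|,|t'|,|s|\le n^{-1/5}$. Then:

(a) $|\Gamma(t+s,t'+s)-\Gamma(t,t')|\le C|s|$;

(b) $h\Var\{N(t)-N(t')\}\le C|t-t'|/h$;

(c) $\Gamma(t,t')=\Ot(h/|t-t'|)+O(n^{-\kappa})$;

(d) if $k\ge\sqrt n$, then $\Gamma(t,t')=\rho((t-t')/h)+O(n^{-\kappa})$.
\end{lemma}

\begin{proof}
Part (a) is the second consequence of stability.

(b) A neighbour of $i$ for $t'$ that is not one for $t$ lies outside the $t$-window, at distance at most $2C_0|t-t'|$ from it. Given the window, the $n-k-1$ outer points are iid. The probability $\mathsf p$ of the window has the Beta$(k,n-k)$ law, so $\E(1-\mathsf p)^{-1}=(n-1)/(n-k-1)$. The expected number of such neighbours is thus at most $Cn|t-t'|$. It remains to use $\|A_t-A_{t'}\|_F^2\le Ck^{-1}\|W_t-W_{t'}\|_1$.

(c) Each row contributes $O(1/n)$ to (\ref{condcov}), so we may discard the rows with $U_i$ within $Cn^{-1/5}$ of an end. Fix another row $i$ and condition on $(U_i,V_i)$. Consider the slab $E_t=\{(u,v):|u+t^\top v-U_i(t)|\le\bar h\}$. By (H2),
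\[
P(E_t)\le C\bar h,\qquad P(E_t\cap E_{t'})\le C\bar h^2/|t-t'|.
\]
By (\ref{vc}), $E_t$ contains at least $2k$ sample points on each side of $U_i(t)$. It therefore contains the support of row $i$ of $A_t$. So the first term of (\ref{condcov}) has mean $\Ot(hn^2k^{-2}h^2/|t-t'|)=\Ot(h/|t-t'|)$.

For the second term, $A_{t,ii}=(\deg_t-k)/k^2$, where $\deg_t\le2k$ is the number of points having $i$ as a neighbour. Put $x=U_i(t)$, and let $q(y)$ be the probability that $U(t)$ falls between $x$ and $2y-x$. Then
\[
\E\deg_t=(n-1)\int f_t(y)\,\PP\{\mathrm{Bin}(n-2,q(y))<k\}\,dy=k\{1+O(\bar h)\}.
\]
Indeed, the range $|y-x|>\bar h$ is negligible. On each side of $x$ in the remaining range, $|q'|=2f_t\{1+O(\bar h)\}$. Finally, $(n-1)\int_0^1\PP\{\mathrm{Bin}(n-2,q)<k\}dq=k$.

Outside an event of probability $O(n^{-10})$, $\deg_t$ equals the degree computed from the points in $E_t$ only. For these truncated degrees we use the following identity for functions of independent variables (see \citealt{chat}):
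\[
\Cov(\phi,\psi)=\tfrac12\sum_j\E\{(\phi-\phi^{(j)})(\psi^{[j-1]}-\psi^{[j]})\}.
\]
Here $(j)$ means that observation $j$ is replaced by an independent copy, and $[j]$ that observations $1,\dots,j$ are. The $j$th product is at most $4k^2$ in absolute value. It vanishes unless each of the two slabs contains observation $j$ or its copy. Hence $\Cov(\deg_t,\deg_{t'})=\Ot(k^3h/|t-t'|)$. Multiplying by $hnk^{-4}=k^{-3}$ gives (c).

(d) Discard the same rows, and put $x_{ij}(t)=f(U_i)\{U_j(t)-U_i(t)\}/h$. By (\ref{inner}) and (\ref{vc}), both $kW_{t,ij}$ and $kW_{t,ji}$ equal $K(x_{ij}(t))$, except for $O(kn^{-\kappa})$ values of $j$. Counting the points whose windows contain both $i$ and $j$ gives $k(W_t^\top W_t)_{ij}=K*K(x_{ij}(t))+O(n^{-\kappa})$. The second term of (\ref{condcov}) is $O(1/k)$. So (\ref{condcov}) equals
\[
2\sigma^4hk^{-2}\sum_{i\ne j}K_1(x_{ij}(t))K_1(x_{ij}(t'))+O(n^{-\kappa}).
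\]
Taking the mean, and changing variable from $U_j$ to $x_{ij}(t)$, gives (d).
\end{proof}

The function $K_1$ has compact support, and is Lipschitz apart from two jumps of size $2$. Moreover $D$ is bounded and has a bounded density given $U$. Hence
\begin{equation}\label{rho}
|\rho(y)|\le C/|y|,\qquad 2\{\rho(0)-\rho(y)\}=v_0(y)+O(|y|^2).
\end{equation}

\subsection{A second expansion when $k$ is large}
In this subsection $n^{3/5}\le k\le n^{1-\eta}$, $r_k\le\delta\le h/\log n$ and $|\gamma|\le\delta$. All bounds are uniform in $\delta$. Put $\pi_\delta=\sqrt h+\sqrt{\delta/h}$. The definition of $r_k$ gives $n\delta^2\ge1$ and
\begin{equation}\label{ineq}
k^{-1/2}\le(n\delta)^{-1/2}\le\sqrt h,\qquad
\max\{\sqrt n\delta,\ nh^3\delta,\ \sqrt\delta/h,\ h\sqrt{n\delta}\}\le nr_k\delta\le n\delta^2 .
\end{equation}

\paragraph{The changes of neighbours.}
Let $\Delta_t=W_t-W_0$ and $x_i^\pm=U_i\pm H_i(0)$. An entry $\Delta_{t,ij}$ can be nonzero only if $U_j$ is within $2C_0\delta$ of $x_i^-$ or $x_i^+$. So each row has $O(n\delta)$ nonzero entries.

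Call row $i$ \emph{central} if $[x_i^--2C_0\delta,x_i^++2C_0\delta]\subset\mathcal I$. Call it \emph{extreme} if $x_i^-<a_0-2C_0\delta$ or $x_i^+>a_1+2C_0\delta$, and \emph{transitional} otherwise. Let $\Delta_t'$ be $\Delta_t$ with its extreme rows set to zero.

By (\ref{vc}), $[x_i^-,x_i^+]$ has probability $h+o(\delta)$. Hence $H_i(0)\asymp h$, and only $O(k)$ rows are not central. For a row that is not extreme, knowing one of $x_i^\pm$ to within $O(\delta)$ determines the other, and hence $U_i$, to within $O(\delta)$. So there are $O(n\delta)$ transitional rows, and each column of $\Delta'_t$ has $O(n\delta)$ nonzero entries. It follows that
\begin{equation}\label{norms}
\|\Delta'_t\|=O(\delta/h),\qquad\|\Delta'_t\|_F=O(\sqrt\delta/h),\qquad\|\Delta_t-\Delta_t'\|_F=O(\sqrt{\delta/h}).
\end{equation}

Let $\mathcal E_a$ be the set of extreme rows at the end $a$. For every $|t|\le\delta$, the window of such a row contains exactly the $k+1$ points that are most extreme on that side in direction $t$. Call this set of points $E_a(t)$. All the rows of $\Delta_t$ in $\mathcal E_a$ are thus equal to $k^{-1}\chi_{a,t}^\top$, where $\chi_{a,t}=1_{E_a(t)}-1_{E_a(0)}$.

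\paragraph{The bias.}
Let $u_a$ be the point of $\mathcal I$ at distance $h/\{2f(a)\}$ from $a$. Let $q(t)$ be the $(k+1)$th smallest $U_j(t)$. Then $x_i^-<a_0$ exactly when $U_i<\{a_0+q(0)\}/2$, and in that case $x_i^+=q(0)$. By (\ref{vc}), this midpoint and the average of the $U_j$ over $E_{a_0}(0)$ both equal $u_{a_0}+\Ot(h^2+\sqrt{h/n})$. The other end is symmetric. Using (\ref{inner}) for the remaining rows, we get
\[
B_i=\sum_am'(a)(U_i-u_a)1\{U_i\text{ between }a\text{ and }u_a\}+\Ot(h^2+\sqrt{h/n}).
\]
The same formula holds for $B^x=(I-W_0)\bar x(U)$, with $\bar x'$ in place of $m'$. Put $\bar B_a=k^{-1}\sum_{i\in\mathcal E_a}B_i$. Summing over $i$ with the help of (\ref{vc}) gives $|\mathcal E_a|\asymp k$ and
\begin{equation}\label{bias}
\begin{gathered}
|B|^2=nh^3\{\Upsilon+\Ot(\sqrt h)\},\qquad B^\top B^xb=nh^3\{\mu^\top\gamma+\Ot(\sqrt h\,\delta)\},\\
\|B\|_1=\Ot(nh^2+\sqrt k),\qquad|\bar B_a|=\frac{h|m'(a)|}{8f(a)}+\Ot(h\pi_\delta).
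\end{gathered}
\end{equation}

The two noises described after Theorem \ref{main} are the two terms of
\[
F(t)=-2\eps^\top\Delta_t'\eps-2\sum_a\bar B_a\chi_{a,t}^\top\eps .
\]
By (\ref{hw}) and (\ref{ineq})--(\ref{bias}), $F(t)=\Ot(nr_k\delta)$.

\begin{lemma}\label{second}
One has
\[
Q(\gamma)-Q(0)=n\gamma^\top\Sigma\gamma-2\gamma^\top(S^\top\eps+nh^3\mu)+F(t)+\Ot(\pi_\delta n\delta^2).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the signal, row by row.} Write $k\Delta_{t,ij}=s_j^+-s_j^-$, where
\begin{align*}
s_j^+&=1\{U_j(t)\le U_i(t)+H_i(t)\}-1\{U_j\le x_i^+\},\\
s_j^-&=1\{U_j(t)<U_i(t)-H_i(t)\}-1\{U_j<x_i^-\}.
\end{align*}
The rows of $\Delta_t$ sum to zero, so $\sum_js_j^+=\sum_js_j^-=:\nu_i$. Since $s_j^\pm$ vanishes unless $|U_j-x_i^\pm|\le2C_0\delta$,
\[
(\Delta_tm)_i=k^{-1}\nu_i\{m(x_i^+)-m(x_i^-)\}+O(\delta^2/h).
\]
For extreme rows $\nu_i=0$, and for transitional rows $\nu_i=O(n\delta)$. For central rows we use
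\begin{equation}\label{lin}
P\{U(t)\le x+y\}-P\{U\le x\}=f(x)\{y-t^\top\bar v(x)\}+O(\delta^2).
\end{equation}
This follows from (H2) when $y=O(\delta)$ and both $x$ and $x+y-t^\top V$ stay in $\mathcal I$. Together with (\ref{vc}) it gives
\[
\frac{\nu_i}{nf(x_i^\pm)}=t^\top\{V_i-\bar v(x_i^\pm)\}\pm\{H_i(t)-H_i(0)\}+\Ot(\delta^2+\sqrt{\delta/n}).
\]
Add these two equations. Since $x_i^\pm$ are symmetric about $U_i$, we get $\nu_i/n=f(U_i)t^\top\tilde V_i+\Ot(\mathsf e)$, where
\[
\mathsf e=h^2\delta+\sqrt{\delta/n}+\delta^2/h=O(\pi_\delta\delta).
\]
For central rows put $\alpha_i=f(U_i)\{m(x_i^+)-m(x_i^-)\}/h$, which is $m'(U_i)+\Ot(\sqrt h)$. Put $\alpha_i=0$ for the other rows.

Hoeffding's inequality, given the $U_j$, shows that the entries of $W_0\tilde X$ and $W_0^\top S$ are $\Ot(k^{-1/2})$. The entries of $\Delta_tX$ are $O(\delta/h)$. As $\delta k^{-1/2}\le\sqrt{\delta/n}$, we obtain
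\begin{equation}\label{row}
g_i(\gamma)-B_i=-b^\top(\tilde X_i+B_i^x)-\alpha_it^\top\tilde V_i+\Ot(\mathsf e)+O(\delta)1\{i\text{ transitional}\}.
\end{equation}

\emph{Step 2: the term $|g|^2$.} From (\ref{row}),
\begin{equation}\label{l2}
|g(\gamma)-B+S\gamma|=\Ot(\pi_\delta\sqrt n\delta),
\end{equation}
so that $|g(\gamma)-B|^2=n\gamma^\top\Sigma\gamma+\Ot(\pi_\delta n\delta^2)$. The $B_i$ and $\alpha_i$ depend only on the $U_j$. Hoeffding's inequality, (\ref{bias}) and (\ref{row}) therefore give
\[
B^\top\{g(\gamma)-B\}=-nh^3\mu^\top\gamma+\Ot\big(nh^{7/2}\delta+\delta|B|+(nh^2+\sqrt k)\mathsf e+nh\delta^2\big).
\]
By (\ref{ineq}), $nh^2\mathsf e=h\{nh^3\delta+h\sqrt{n\delta}+n\delta^2\}\le3hn\delta^2$. The other error terms are $\Ot(\sqrt h\,n\delta^2)$. Hence
\[
|g(\gamma)|^2-|B|^2=n\gamma^\top\Sigma\gamma-2nh^3\mu^\top\gamma+\Ot(\pi_\delta n\delta^2).
\]

\emph{Step 3: the term linear in $\eps$.} Its increment is $2\{g(\gamma)-B\}^\top(I-W_t)\eps-2B^\top\Delta_t\eps$. By (\ref{norms}) and (\ref{bias}), both $|W_t^\top S\gamma|\le|W_0^\top S\gamma|+\|\Delta_t\||S\gamma|$ and $|\Delta_t'^\top B|$ are $\Ot(\pi_\delta\sqrt n\delta)$. By (\ref{l2}) and (\ref{hw}), the increment equals
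\[
-2\gamma^\top S^\top\eps-2\sum_a\bar B_a\chi_{a,t}^\top\eps+\Ot(\pi_\delta\sqrt n\delta).
\]

\emph{Step 4: the term $N$.} One has $A_t-A_0=W_t^\top\Delta_t+\Delta_t^\top W_0-\Delta_t-\Delta_t^\top$. The matrix $A_t-A_0+\Delta_t'+\Delta_t'^\top$ has trace zero. Since $\|W\|_F=h^{-1/2}$, its Frobenius norm is at most
\[
2h^{-1/2}\|\Delta_t'\|+C\|\Delta_t-\Delta_t'\|_F=O\big(\sqrt{\delta/h}\,(\sqrt\delta/h+1)\big)=O(\pi_\delta n\delta^2).
\]
So $N(t)-N(0)=-2\eps^\top\Delta_t'\eps+\Ot(\pi_\delta n\delta^2)$. Inserting Steps 2--4 in (\ref{dec}) proves the lemma.
\end{proof}

\begin{lemma}\label{vario}
For $t,t'$ in a net of the ball of radius $\delta$, the variance of $F(t)-F(t')$ given the covariates is
\[
h^{-2}v_h(t-t')+nh^2w(t-t')+\Ot(\pi_\delta n^2\delta^4).
\]
\end{lemma}

\begin{proof}
Put $\Delta=\Delta_t'-\Delta_{t'}'$ and $s=t-t'$. Since $\Delta$ has zero diagonal, the variance is
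\[
4\sigma^4\sum_{U_i<U_j}(\Delta_{ij}+\Delta_{ji})^2+4\sigma^2\sum_a\bar B_a^2|\chi_{a,t}-\chi_{a,t'}|^2 .
\]
Pairs with a point within $Ch$ of an end contribute $O(\delta/h)$ to the first sum. For the other pairs,
\[
k\Delta_{ij}=1\{U_j(t)-U_i(t)\le H_i(t)\}-1\{U_j(t')-U_i(t')\le H_i(t')\},
\]
and $k\Delta_{ji}$ is the same expression with $H_j$ in place of $H_i$. Only pairs with $U_j-U_i=h/\{2f(U_i)\}+O(\delta+h^2)$ matter. For them, (\ref{inner}) shows that at both $t$ and $t'$, up to $\Ot(h^3+\pi_\delta\delta)$,
\[
H_i=\frac h{2f(U_i)},\qquad H_j=\frac h{2f(U_i)}-\frac{h^2f'(U_i)}{4f(U_i)^3}.
\]
Substituting these values affects $\Ot(n(h^3+\pi_\delta\delta))$ indices $j$ for each $i$.

After the substitution, $k|\Delta_{ij}+\Delta_{ji}|$ is, as a function of $U_j$, the sum of the indicators of two intervals. Both have length $z=|s^\top(V_j-V_i)|$, and one is the other shifted by $h^2\omega(U_i)$. The integral of the square of this sum is $2z+2(z-h^2\omega(U_i))_+$. We sum over $j$ by (\ref{vc}), freezing the density at $U_i$, and then over $i$ by Hoeffding's inequality. The first term of the variance becomes $h^{-2}v_h(s)+\Ot(h+\pi_\delta\delta/h^2)$.

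For the second term take $a=a_0$. The sets $E_a(t)=\{j:U_j(t)\le q(t)\}$ all have the same size. So (\ref{lin}) and (\ref{vc}) give $q(t)=q(0)+t^\top\bar v(a)+\Ot(\pi_\delta\delta)$. Another use of (\ref{vc}) gives
\[
|\chi_{a,t}-\chi_{a,t'}|^2=nf(a)\,\E(|s^\top\tilde V|\,|\,U=a)+\Ot(\pi_\delta n\delta).
\]
The other end is symmetric. The lemma follows from (\ref{bias}) and (\ref{ineq}).
\end{proof}

This computation also represents $v_c$ and $w$ as squared $L^2$ distances, so the fields in Theorem \ref{main} exist.

\subsection{Three lemmas on Gaussian approximation}
The first lemma adapts to minimizers the method of \citet{cck} and \citet{koike} for maxima.

\begin{lemma}\label{comp}
Let $\lambda\to\infty$, $\zeta\asymp1/\log\lambda$, and let $\mathcal T$ have at most $\lambda^C$ elements. Let $(F_t)$ and $(G_t)$ be centred vectors indexed by $\mathcal T$, with $G$ Gaussian. Assume that their covariances differ, uniformly, by less than every negative power of $\log\lambda$. Assume also that either $F$ is Gaussian, or $F_t=\eps^\top M_t\eps+l_t^\top\eps$ with deterministic coefficients, $M_t$ symmetric of trace zero, and
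\[
\|M_t\|_F+|l_t|\le\lambda^{o(1)},\qquad\|M_t\|\le\lambda^{-\kappa},\qquad\sum_i\max_t(|M_{t,i\cdot}|+|l_{t,i}|)^3\le\lambda^{-\kappa}.
\]
Then, uniformly in deterministic $\phi\in\R^{\mathcal T}$ and $\mathcal A\subset\mathcal T$,
\[
\PP(\phi+F\text{ has a $\zeta$-minimizer in }\mathcal A)\le\PP(\phi+G\text{ has a $4\zeta$-minimizer in }\mathcal A)+o(1).
\]
\end{lemma}

\begin{proof}
In $\min_{\mathcal A}(\phi+x)-\min_{\mathcal T}(\phi+x)$, replace each minimum by $-\vartheta^{-1}\log\sum_te^{-\vartheta(\phi_t+x_t)}$, with $\vartheta=\zeta^{-1}\log|\mathcal T|$. The error is at most $\zeta$. Compose with a smooth function that decreases from $1$ to $0$ on $[2\zeta,3\zeta]$. The resulting function $\Psi(x)$ lies between the indicators of the two events. The sums of the absolute values of its derivatives of orders $1$ to $3$ are $O(\log^C\lambda)$. It suffices to show that $\E\Psi(F)-\E\Psi(G)\to0$.

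In the non-Gaussian case, $F$ is affine in each pair $(\eps_i,\eps_i^2-\sigma^2)$. Replace these pairs, one at a time, by Gaussian pairs with the same covariance. By Taylor's formula and the sub-Gaussian maximal inequality, the total cost is $O(\lambda^{-\kappa}\log^C\lambda)$. We may thus write $F_t=z^\top M_tz+l_t^\top z$, with $z$ standard Gaussian and with new coefficients satisfying the same trace and norm conditions.

Gaussian integration by parts along the path $\sqrt uF+\sqrt{1-u}\,G$ gives
\[
|\E\Psi(F)-\E\Psi(G)|\le\log^C\lambda\ \E\max_{s,t}\big|(M_sz+l_s)^\top(2M_tz+l_t)-\Cov(G_s,G_t)\big|.
\]
The product has mean $\Cov(F_s,F_t)$. Its fluctuations are uniformly $O(\lambda^{-\kappa/2})$ in mean, because $\|M_sM_t\|_F+|M_sl_t|\le\lambda^{-\kappa+o(1)}$. The Gaussian case corresponds to $M_t=0$.
\end{proof}

We use the lemma as follows. Suppose that all sequences of $4\zeta$-minimizers of $\phi+G$ have the same limit law after rescaling. Then the $\zeta$-minimizers of $\phi+F$ have this limit too. To see it, take a closed set, select a $4\zeta$-minimizer in it whenever there is one, and apply the portmanteau theorem.

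\begin{lemma}\label{argmin}
Let $v^{(n)}$ be variograms with $v^{(n)}(y)\le C|y|$, converging pointwise to $v$. Assume that $v\equiv0$ or that $v(y)>0$ for $y\ne0$. Let $z_n$ be independent of $Z_{v^{(n)}}$ and converge in law to $z$.

(a) Any $o_P(1)$-minimizers of $(\gamma-z_n)^\top\Sigma(\gamma-z_n)+Z_{v^{(n)}}(t)$ converge in law to $z+\Lambda T[v]$, with independent terms.

(b) $T=T[v]$ is symmetric, and $\PP(|T|>x)\le Ce^{-\kappa x^3}$.

(c) If $v(y)\ge\kappa|y|$ near $0$, then $\PP(T\ne0)\ge1/2$. If this inequality holds on $\R^d$, then $u^\top T$ is not constant for any $u\ne0$.
\end{lemma}

\begin{proof}
By Kolmogorov's criterion, the fields converge in law uniformly on compact sets. Dudley's bound gives $\E\sup_{|y|\le x}|Z_{v^{(n)}}(y)|\le C\sqrt x$. Gaussian concentration on dyadic shells then gives the tightness of the approximate minimizers and the tail bound in (b). The minimizer $T$ is unique by Lemma 2.6 of \citet{kp}: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments have positive variance, almost surely does not attain its minimum twice. The variable $T$ is symmetric because $v$ is even.

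In the limit criterion put $\gamma=z+\gamma'$. Shifting the field does not change the law of its increments. Minimizing over the first block of $\gamma'$ gives $\gamma'=\Lambda t'$ and leaves the drift $t'^\top Jt'$. The argmin theorem now gives (a).

For (c), let $y\to0$ in $\PP(T=0)\le\PP\{y^\top Jy+Z_v(y)\ge0\}$. The right side tends to $1/2$.

Finally, suppose that $u^\top T$ is constant. By symmetry it is zero. Let $\Theta(x)=\min_y\{(y-x)^\top J(y-x)+Z_v(y)\}$, attained at $T_x$. Then $T_x-x$ has the law of $T$, and $\Theta(x)-Z_v(x)$ has the law of $\Theta(0)$. On the line $x=sJ^{-1}u$, the function $\Theta$ is locally Lipschitz, with derivative $2u^\top(x-T_x)$ almost everywhere. By Fubini's theorem it is almost surely constant on this line. The variables $Z_v(sJ^{-1}u)$, $s\in\R$, are then tight, although their variance is unbounded. This is a contradiction.
\end{proof}

The last lemma uses the blocking method of Gaussian extreme value theory (see eg \citealt{llr}). Ehrhard's inequality takes the place of exact tail asymptotics.

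\begin{lemma}\label{gibbs}
Let $L\to\infty$ and $\ell=\sqrt{2d\log L}$. Let $\xi=\xi_L$ be a centred continuous Gaussian field on a ball about $0$ of radius at least $L\log L$. Assume that its covariance $\mathcal R$ satisfies $\mathcal R(0,0)=1$ and
\begin{gather*}
|\mathcal R(s+z,s'+z)-\mathcal R(s,s')|\le L^{-\kappa},\qquad\E\{\xi(s)-\xi(s')\}^2\le C|s-s'|,\\
|\mathcal R(s,s')|\le|s-s'|^{-1}\log^CL+L^{-\kappa}.
\end{gather*}
If $\hat s$ is, with probability tending to one, a $C/\log L$-minimizer of $L^{-2}s^\top Js+\xi(s)$, then $\sqrt{2\ell}\,\hat s/L\to N(0,J^{-1})$.
\end{lemma}

\begin{proof}
Dudley's bound gives $\E\sup_{|s|\le x}|\xi(s)|\le C\sqrt{\log x}$ for $x\ge2$. Applying it on dyadic shells shows that $|\hat s|\le L\sqrt{\log L}$ with probability tending to one. On this ball, the oscillation of $\xi$ over distances $O(1/L)$ is $O_P(\sqrt{\log L/L})$.

Cut $\R^d$ into cubes of side $R=e^{\sqrt{\log L}}$, and keep in each cube a core of side $R-\sqrt R$. By averaging over translations, the partition can be placed so that $\hat s$ misses the cores with probability at most $d/\sqrt R$. In each core that meets the ball, put a translate $s_j+\mathcal G$ of one grid $\mathcal G\ni0$ of mesh $1/L$. By Lemma \ref{comp} with $\lambda=L$, we may replace $\xi$ on these grids by independent copies of its restriction to $\mathcal G$.

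The points $y_j=\sqrt{2\ell}s_j/L$ belong to a lattice of mesh $\varrho=\sqrt{2\ell}R/L$. On core $j$ the drift equals $y_j^\top Jy_j/(2\ell)+O(L^{-1/2})$. So it remains to locate the $o(1)$-maximizers of $\ell M_j-y_j^\top Jy_j/2$, where the $M_j$ are iid copies of $M=\max_{\mathcal G}(-\xi)$.

Let $\Phi$ be the standard normal distribution function and $\psi(u)=\Phi^{-1}(\PP(M\le u))$. By \citet{ehr}, $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $\psi$ is concave. The median $M^\circ$ of $M$ is $O(\sqrt{\log R})=o(\ell)$. The Gaussian isoperimetric inequality and the bound $M\ge-\xi(0)$ give
\[
(u-M^\circ)/(1+L^{-\kappa})\le\psi(u)\le u\qquad(u\ge M^\circ).
\]
By concavity, $\psi'(u)\to1$ uniformly in $u\ge\ell/2$. In this range the hazard rate of $M$ is therefore $u\{1+o(1)\}$.

Define $u_L$ by $\PP(M>u_L)=\varrho^d$. Then $u_L\sim\ell$, and
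\[
\varrho^{-d}\,\PP\{\ell(M-u_L)>x\}\to e^{-x}
\]
locally uniformly in $x$. The left side is at most $e^{-x/2}$ for $x\ge0$. Thus, above any fixed level, the independent points $(y_j,\ell(M_j-u_L)-y_j^\top Jy_j/2)$ converge to a Poisson process with finite intensity $e^{-y^\top Jy/2}e^{-x}\,dy\,dx$. The highest point of this process is strictly above the others, and its location has the law $N(0,J^{-1})$.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}
Let $C_1$ be a large constant. If $k\le n^{3/5}\log^{C_1}n$, the bound of Lemma \ref{first} is already $\Ot(r_k)$. Otherwise take $\delta=\max(r_k,|\hat\gamma_k|)$. By Lemma \ref{first},
\[
\delta/h=\Ot\big(\sqrt h+k^{-1/3}+(n^3/k^5)^{1/4}\big).
\]
For $C_1$ large enough, Lemma \ref{second} applies and its remainder is $o(n\delta^2)$. Hence
\[
0\ge Q(\hat\gamma_k)-Q(0)\ge\kappa n|\hat\gamma_k|^2-\Ot(nr_k\delta)-o(n\delta^2),
\]
which gives $\delta=\Ot(r_k)$. \qed

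\subsection{Proof of Theorem \ref{main}}
Take $\delta=r_k\log^Cn$, with $C$ so large that $|\hat\gamma_k|\le\delta/\log n$. By passing to subsequences, we may assume that either $k\le n^{3/5+o(1)}$ or $k\ge n^{3/5+\kappa}$. Lemma \ref{comp} is applied with $\lambda=n$, on a net, and given the covariates. The Gaussian fields below have continuous paths, and by Dudley's bound their minima over the net and over the ball differ by a negligible amount.

\paragraph{The range $k\le n^{3/5+o(1)}$.}
By (\ref{gnorm}) and (\ref{crude}), for $|\gamma|\le C\delta$,
\begin{equation}\label{small}
\sqrt h\,\{Q(\gamma)-(1+1/k)|\eps|^2\}=n\sqrt h\,(1+1/k)\gamma^\top\Sigma\gamma+\sqrt hN(t)+O(n^{-\kappa}).
\end{equation}
By Lemma \ref{struct} and (\ref{hw}), moving $t$ to the net changes $N(t)$ by $\Ot(k^{-1/2})$. The matrices $\sqrt hA_t$ have Frobenius norm $O(1)$, operator norm $O(\sqrt h)$ and rows of norm $O(n^{-1/2})$. The conditional covariance (\ref{condcov}) is $\Gamma+\Ot(n^{-1/2})$. So Lemma \ref{comp} applies, even after multiplication by a factor $n^{o(1)}$.

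In case (i), minimizing (\ref{small}) over $b$ gives $\hat\gamma_k=\Lambda\hat t_k+O(n^{-\kappa}r_k)$. It also shows that $\hat t_k/h$ is an $O(n^{-\kappa})$-minimizer of
\[
L^{-2}s^\top Js+\sqrt hN(hs)/\tau,\qquad L^2=\frac{\tau}{1+1/k}\,(n^3/k^5)^{1/2}.
\]
The covariance $\Gamma(hs,hs')/\tau^2$ satisfies the assumptions of Lemma \ref{gibbs}, by Lemma \ref{cov}. For the last assumption, use part (c) if $k<\sqrt n$, since then $\log L\asymp\log n$. Otherwise use part (d) and (\ref{rho}). Thus $\sqrt{2\ell}\,\hat t_k/(hL)\to N(0,J^{-1})$. Since $2\ell\sim\{2d\log(n^3/k^5)\}^{1/2}$, this proves (i).

Put $r=h$ in case (ii) and $r=k^{-2/3}$ in case (iii). Rescale $\gamma$ by $r$, and divide $Q(\gamma)-Q(0)$ by $nr^2=n^{o(1)}h^{-1/2}$. By Lemmas \ref{cov}(d) and \ref{comp}, the noise may be replaced by a Gaussian field with variogram
\[
2\{\rho(0)-\rho(ry/h)\}/(hn^2r^4).
\]
In case (ii), $hn^2r^4\to c^5$. In case (iii), $hn^2r^4=r/h\to0$, and the variogram tends to $v_0$ by (\ref{rho}). Lemma \ref{argmin}(a), with $z_n=0$, gives the result in both cases.

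\paragraph{The range $k\ge n^{3/5+\kappa}$.}
Let $r$ be $k^{-2/3}$, $n^{-1/2}$, $k^{2/3}/n$ or $h^3$ in cases (iii), (iv), (v) or (vi) respectively. Then $r\asymp r_k$, and $\pi_\delta$ is bounded by a negative power of $n$. Divide the expansion of Lemma \ref{second} by $nr^2$. Its remainder becomes $O(n^{-\kappa})$. Moving $t$ to the net changes $F(t)$ by $\Ot(k^{-1/2}+h)$, by Lemma \ref{struct}(c) and because $|\mathcal E_a|\asymp k$.

We check the conditions of Lemma \ref{comp} for $\{F(t)-2\gamma^\top S^\top\eps\}/(nr^2)$. The matrix $(\Delta_t'+\Delta_t'^\top)/(nr^2)$ has operator norm $O(\delta/h)$ and rows of norm $\Ot(n^{-1/2})$. The coefficients $\gamma^\top S_i/(nr^2)$ are $\Ot(n^{-1/2})$. The coefficients coming from the $\chi_{a,t}$ are $O((nr)^{-1/2})$, and they vanish outside a set of $O(n\delta)$ indices that does not depend on $t$. The three conditions follow.

The conditional covariance of $\gamma^\top S^\top\eps$ with $F(t)$ is $O(hn\delta^2)$, which is negligible. By Lemma \ref{vario}, the criterion in the variable $\gamma/r$ may therefore be replaced by that of Lemma \ref{argmin}, with
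\[
z_n=\frac{G}{r\sqrt n}+\frac{h^3}{r}\Sigma^{-1}\mu,\qquad
v^{(n)}=\frac{1}{k^2r^3}\,v_{h/\sqrt r}+\frac{k^2}{n^3r^3}\,w .
\]
In cases (iii), (iv), (v) and (vi), the limits of $(z_n,v^{(n)})$ are respectively
\[
(0,v_0),\qquad(G,\ c^{-2}v_c+c^2w),\qquad(c^{7/3}\Sigma^{-1}\mu,\ w),\qquad(\Sigma^{-1}\mu,\ 0).
\]
By (H2) and (H3), both $v_c(y)$ and $w(y)$ lie between $\kappa|y|$ and $C|y|$. Lemma \ref{argmin}(a) completes the proof. \qed

\subsection{Proofs of Corollaries \ref{never} and \ref{cv}}
Every subsequence of $k_n$ has a further subsequence that falls in one of the six cases. Outside case (iv), the normalizing factor is $o(\sqrt n)$. The limit is then nonzero with positive probability: this is clear in (i), follows from Lemma \ref{argmin}(b,c) in (ii), (iii) and (v), and from $\mu\ne0$ in (vi). This proves the equivalence in Corollary \ref{never}.

In case (iv), $u^\top\Lambda T$ is not constant, so it adds variance. Its tails are lighter than normal ones, so it is not normal. By Cram\'er's decomposition theorem, its sum with the independent variable $u^\top G$ is not normal either.

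For Corollary \ref{cv}, suppose first that $k\le n^{2/3}$. Then (\ref{crude}) gives $\min Q_k-|\eps|^2\ge\sigma^2n/(2k)\ge\sigma^2n^{1/3}/2$. If $k>n^{2/3}$, Theorem \ref{rate} and Lemma \ref{second} give $Q_k(0)-\min Q_k=\Ot(nr_k^2)=o(n/k+nh^3)$. By (\ref{crude}) and (\ref{bias}), uniformly in such $k$,
\[
\min Q_k-|\eps|^2=n^{1/4}(\sigma^2/x+\Upsilon x^3)\{1+o(1)\},\qquad x=k/n^{3/4}.
\]
Together with Theorem \ref{rate}, this proves (a). In (b), it shows that $\hat k=\lfloor cn^{3/4}\rfloor$ with probability tending to one, so Theorem \ref{main}(iv) applies. \qed

\subsection{Proof of Theorem \ref{eff}}
Let $\gamma^*=n^{-1}\Sigma^{-1}S^\top\eps$. Both $\gamma^*$ and $\hat\gamma_{\hat k}$ are $\Ot(n^{-1/2})$. Lemma \ref{second} is uniform in $k$, so we may apply it with $k=\hat k\asymp n^{3/4}$ and $\delta=C\delta_n$. Here $n\delta^2\asymp n^{1/10}$, $\pi_\delta\asymp n^{-1/10}$ and $nh^3\delta\to0$. Moreover $F(t)=\Ot(\sqrt\delta/h+h\sqrt{n\delta})=\Ot(n^{1/40})$. Hence
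\[
Q_{\hat k}(\gamma)=\text{constant}+n(\gamma-\gamma^*)^\top\Sigma(\gamma-\gamma^*)+\Ot(n^{1/40})\qquad(|\gamma|\le C\delta_n).
\]
For $|z|=O(\delta_n)$, the parameter associated with $z$ has coordinates $\hat\gamma_{\hat k}+\mathsf Lz+O(\delta_n^2)$, where $\mathsf L$ is a matrix whose singular values tend to $1$.

Express the score in the variable $z/\delta_n$ and divide it by $n\delta_n^2$. On $\{-1,0,1\}^{p+d}$ it then differs by $\Ot(n^{-3/40})$ from a uniformly convex quadratic polynomial, whose minimizer solves $\hat\gamma_{\hat k}+\mathsf Lz=\gamma^*$. Least squares fitting on this fixed set is linear and reproduces quadratic polynomials. The fitted coefficients, and hence the fitted minimizer, are therefore in error by $\Ot(n^{-3/40})$. It follows that
\[
\tilde\gamma-\gamma^*=\Ot(\delta_nn^{-3/40})=\Ot(n^{-21/40}).
\]
The central limit theorem for $\gamma^*$ concludes the proof. \qed

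\end{document}
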